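# Distributed Estimation in Unknown Colored Gaussian Noise: The Asymptotically Exact Penalty of Preset Quantizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—If the noise covariance is known and thresholds are ideally placed, one bit per dimension lets a sensor network estimate an $M$-dimensional Gaussian mean with $\pi/2$ times the error covariance of the sample mean. We determine the best such factor when the covariance is unknown and the quantizers are arbitrary but fixed in advance. The noise is white noise of unknown level plus Gaussian interference of rank at most $r$, where $1\le r<M$; the case $r=M-1$ imposes no structure. Its principal standard deviations lie in $[1/\rho,1]$, and the mean ranges over a ball of radius at least one. We fix $M$, let the number of sensors grow, and then let $\rho$ grow. With $\alpha=1-r/M$, a factor $k+f>1$ ($k$ an integer, $0\le f<1$) requires, and is achieved with,**

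$$\frac{M+o(1)}{1+\alpha+\cdots+\alpha^{k-1}+f\alpha^k}\,\log_2\rho$$

**bits per sensor. There is a threshold at $r\log_2\rho$ bits. At the threshold the best factor is asymptotic to $\log_{1/\alpha}\ln\rho$, and with any fixed smaller fraction of these bits it grows at least as a power of $\rho$.**

***Index Terms*—Colored noise, distributed parameter estimation, Fisher information, projection theorems, quantization.**

## I. Introduction

Sensors with limited bandwidth must quantize their observations, and good quantization regions depend on the noise. Ribeiro and Giannakis [1] studied two forms of this dependence. For scalar noise of unknown variance, they divided the sensors into groups with different thresholds. For colored Gaussian noise of known covariance, they used $M$ half-spaces perpendicular to the covariance eigenvectors, and showed that with ideal thresholds these bits are equivalent to multiplying the noise covariance by $\pi/2$. When the color comes from interference, however, neither its strength nor its direction need be known at the time the regions are chosen. We ask how small the equivalent noise increase can then be.

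For known noise, later work has provided sharp one-bit constants [2], bounds on the trace of the Fisher information matrix (FIM) [3], and minimax rates [4]. The closest earlier work is that of Cai and Wei [5]. For scalar observations, they found the order of the communication needed to adapt to an unknown variance, and showed that protocols without feedback need more of it. One-bit estimation with unknown variance is treated in [6], and one-bit estimation under a known moment bound in [7], [8]. Quantized vector estimators appear in [9]. To our knowledge, neither the exact tradeoff nor the existence of a threshold was known for an unknown covariance matrix.

The threshold has a simple origin. A sensor that does not know which directions are quiet must use fine resolution in all of them, so the loud directions consume part of its message. A grid whose cells carry random labels turns the remainder into information about a certain range of noise levels. Our main task is to prove that no other regions, however irregular, do asymptotically better than a suitable mixture of such grids.

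Several of the tools are classical. The construction uses random binning as in Slepian–Wolf coding [10], a label-splitting device as in [11], and one-step estimation [18]. The lower bound starts from the van Trees inequality [12] and de Bruijn's identity [13]. Its geometric part adapts Kaufman's proof [15] of Marstrand's projection theorem [14], uses Hedberg's splitting of a potential [17], and is close in spirit to the dimension profiles of [16].

Section II defines the problem. Section III constructs the estimators and Section IV proves the lower bounds. The two are combined in Section V, where Proposition 4 is the main result. Section VI concludes the paper.

## II. Problem Statement

Sensor $n$ observes

$$x(n)=\theta+w(n)\in\mathbf R^M,\qquad n=0,\ldots,N-1, \tag{1}$$

where the $w(n)$ are independent $\mathcal N(0,C)$ vectors. Fix integers $1\le r<M$. The unknown pair $\eta=(\theta,C)$ lies in the compact set $\mathcal P$ defined by

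$$|\theta|\le R,\qquad C=\sigma^2I+G\preceq I,\qquad G\succeq0,\quad \operatorname{rank}G\le r,\quad \sigma\ge1/\rho, \tag{2}$$

where $1\le R<\infty$ and $\rho>1$. For $r=M-1$, this allows every $C$ with $\rho^{-2}I\preceq C\preceq I$. The smallest eigenvalue of $C$ is $\sigma^2$, and we call $\ln(1/\sigma)$ the *depth* of $C$.

Sensor $n$ sends $Q_n(x(n))$, where $Q_n:\mathbf R^M\to\{1,\ldots,L\}$ is measurable and $L\ge2$. This costs $\log_2L$ bits. The quantizers are *preset*: they may differ and may be random, but they are independent of the data. The fusion center knows them.

Let $\Lambda_N$ be the infimum of those $\lambda$ for which some preset quantizers and some estimator, possibly biased, satisfy

$$\mathrm E\big[(\hat\theta-\theta)(\hat\theta-\theta)^T\big]\preceq\frac{\lambda C}{N}\qquad\text{for all }\eta\in\mathcal P. \tag{3}$$

The unquantized sample mean has $\lambda=1$. The *penalty* $\Lambda$ denotes any limit point of $\Lambda_N$ as $N\to\infty$, so our bounds apply to both the lower and the upper limit.

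Throughout, $c$ is a positive constant that depends only on $M$ and may change from line to line. We write $x_+=\max\{x,0\}$ and

$$d=M-r,\qquad \alpha=d/M,\qquad b=\ln L,\qquad \ell=\ln\rho,\qquad t=b-r\ell .$$

The answer involves a function $\Psi:(0,\infty)\to[1,\infty)$. It equals $1$ on $[\alpha,\infty)$, satisfies $\Psi(\alpha^k)=k$ for $k\ge1$, and is linear between consecutive points $\alpha^k$. From the definition,

$$|\Psi(y)-\Psi(y')|\le c\,|\ln(y/y')|,\qquad |\Psi(y)-\log_{1/\alpha}(1/y)|\le1\ \text{ for }y\le1. \tag{4}$$

Both bounds will use the depths $u_k=(b/r)(1-\alpha^k)$ and the numbers $b_k=b-ru_k=b\alpha^k$. For $k\ge1$ and $0\le f\le1$,

$$d\,(u_k-u_{k-1})=b_k,\qquad \Psi(1-rv/b)=k+f\ \text{ if }v=u_k+f(u_{k+1}-u_k). \tag{5}$$

## III. Unknown Noise Covariance—Achievable Penalty

### A. From Fisher Information to Estimators

Let $J_Q(\eta)$ and $J_x(\eta)$ be the FIMs of $Q(x)$ and of $x$. They are taken with respect to $\theta$ and all free entries of the symmetric matrix $C$, so they account for the cost of not knowing $C$.

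**Lemma 1:** If a random $L$-valued quantizer satisfies $\mathrm E J_Q(\eta)\succeq\lambda^{-1}J_x(\eta)$ on $\mathcal P$, then $\Lambda\le\lambda$. Deterministic quantizers suffice for this conclusion.

*Proof:* See Appendix A.

### B. Randomly Labeled Grids

Consider a set of depths $E=[s_1,v_1]\cup[s_2,v_2]$ with $0\le s_1\le v_1\le s_2\le v_2$. A single interval corresponds to $s_2=v_2=v_1$. With $|E|$ denoting total length, define

$$\operatorname{cost}(E)=r\max E+d\,|E|. \tag{6}$$

The first term pays for the loud directions. The second pays for the uncertainty about the level of the quiet ones.

**Lemma 2:** For each $\epsilon\in(0,1)$ there is an $h>0$, depending only on $\epsilon$ and $M$, with the following property. For every such $E$, some random quantizer with at most $e^{\operatorname{cost}(E)+h}$ values satisfies $\mathrm EJ_Q(\eta)\succeq(1-\epsilon)J_x(\eta)$ for all $\eta\in\mathcal P$ with depth in $E$.

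*Proof:* See Appendix B.

### C. Dividing the Sensors Into Groups

It remains to cover the depths $[0,\ell]$ by affordable sets.

**Proposition 1:** Let $\epsilon,h$ be as in Lemma 2. If $t\ge0$ and $b>h+1$, then

$$(1-\epsilon)\Lambda\le\Psi\!\left(\frac{\max\{t-h,1\}}{b-h}\right)+c_\epsilon\,\mathbf 1\{t<h+1\}, \tag{7}$$

where $c_\epsilon$ depends only on $\epsilon$ and $M$.

*Proof:* We construct a weighted family of $L$-valued quantizers whose weighted sum of expected FIMs is at least $(1-\epsilon)J_x$ on $\mathcal P$. After normalizing the weights to probabilities, Lemma 1 bounds $(1-\epsilon)\Lambda$ by the total weight.

Put $b'=b-h$, and in this proof define the $u_k$ with $b'$ in place of $b$. By Lemma 2, a set of cost $b'$ is served by a quantizer with at most $L$ values. Let $v=\min\{\ell,(b'-1)/r\}$, so that $1-rv/b'$ is the argument of $\Psi$ in (7).

If $v\le u_1$, the set $[0,u_1]$ has cost $b'$ and covers $[0,v]$ with weight $1$. Otherwise, write $v=u_k+f(u_{k+1}-u_k)$ with $k\ge1$ and $0\le f<1$, and put $w_j=u_j+f(u_{j+1}-u_j)$. By (5),

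$$rw_j+d(w_j-w_{j-1})=b'\qquad(j\ge1).$$

Hence each of the following sets has cost $b'$:

1. The interval $[0,u_1]$, with weight $f$.
2. The interval $[0,w_1]$ with a random part removed, with weight $1$. The removed part is a uniformly placed open arc of length $w_0=fu_1$ in $[0,u_1]$, viewed as a circle. At most two intervals remain.
3. The intervals $[w_{j-1},w_j]$ for $2\le j\le k$, each with weight $1$.

A point of $[0,u_1]$ receives weight at least $f+(1-f)=1$, and a point of $(u_1,v]$ receives weight at least $1$. The total weight is $k+f=\Psi(1-rv/b')$. If $t\ge h+1$, then $v=\ell$ and we are done.

If $t<h+1$, the interval $[v,\ell]$ has length at most $h+1$ and cost at most $b+d(h+1)$. Lemma 2 serves it with $L'\le e^{h+d(h+1)}L$ labels. Split these into groups of at most $L-1$ labels. For each group, form the quantizer that reports the label if it lies in the group, and a spare symbol otherwise.

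A FIM is a sum over labels of the positive semidefinite terms $\nabla q\nabla q^T/q$, where $q$ is the label's probability. The FIMs of the new quantizers therefore add up to at least the original FIM. Giving each of them weight $1$ adds $\lceil L'/(L-1)\rceil\le c_\epsilon$ to the total. □

## IV. Unknown Noise Covariance—Lower Bounds

### A. Reduction to Random Projections

Consider the following independent objects: a random $L$-valued quantizer $Q$, vectors $X\sim\mathcal N(0,I_M)$ and $Z\sim\mathcal N(0,I_d)$, and a uniformly random $d\times M$ matrix $P$ with orthonormal rows. These rows will span the quiet directions. Define

$$m=Q(X),\qquad Y_u=PX+e^{-u}Z,$$

and let $\mathcal I(u)$ be the mutual information, in nats, between $m$ and $Y_u$ given $(Q,P)$. A small penalty forces $\mathcal I$ to grow at every depth.

**Lemma 3:** Let $0<a\le1/2$ and $\kappa_a=\Pr\{|Z|\le1/a-1\}$, and suppose that $u_{\max}:=\ell+\ln a-1\ge0$. Then $\Lambda\ge1$. Moreover, for every $\lambda>\Lambda$ there is a random $L$-valued quantizer with

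$$\mathcal I(v)-\mathcal I(u)\ge\frac{\kappa_a d}{\lambda}\int_u^v\frac{\mathrm ds}{1+e^{-2s}},\qquad 0\le u\le v\le u_{\max}. \tag{8}$$

*Proof:* See Appendix C.

The integral in (8) is at least $(v-u)/2$, and also at least $v-u-1/2$.

### B. A Projection Inequality

We next limit the growth of $\mathcal I$. Given $Q$, let $p_m$ be the probability of the message $m$, and let $\mu_m$ be the conditional law of $X$ given that message. With $\phi_\sigma$ denoting the $\mathcal N(0,\sigma^2I_d)$ density, define for real $u$

$$F_u=\int\phi_{e^{-u}}\big(P(X-x)\big)\,\mu_m(\mathrm dx),\qquad z_u=\ln F_u. \tag{9}$$

Thus $F_u$ is the smoothed density of the projected quantization region, evaluated at the projected observation.

**Lemma 4:** For every random $L$-valued quantizer and all $0\le u\le v$:

a) $|\mathrm Ez_u-\mathcal I(u)|\le c$.

b) $\mathrm E\ln(1+1/F_u)\le c$, and $\mathrm E[F_s/F_u]\le c$ for every real $s\le u$.

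c) $\mathrm E\big(z_v-z_u-\alpha\,(b-ru-z_u)_+\big)_+\le c+\ln(1+u)$.

Part c) is the central step. Informally, of the $b$ available nats, $ru$ are needed to reach depth $u$ in the loud directions, and $z_u$ have already been used in the quiet ones. Only a fraction $\alpha$ of the rest can be gained at greater depths.

*Proof:* Parts a) and b) are proved in Appendix D. For c), put $\sigma=e^{-u}$ and introduce the potential

$$U=\int|X-x|^{-d}\mu_m(\mathrm dx).$$

For fixed $x\ne0$, the ratio $|Px|^2/|x|^2$ has a Beta$(d/2,r/2)$ law, so $\Pr\{|Px|\le s\}\le c(s/|x|)^d$ for all $s>0$. Each $\phi_{\sigma'}$ is a mixture of uniform densities on centered balls. Hence $\mathrm E\phi_{\sigma'}(Px)\le c|x|^{-d}$ for all $\sigma'>0$. Since $P$ is independent of $(Q,X)$, it follows that

$$\mathrm E[F_v/U]\le c. \tag{10}$$

For every $P$ and every real $s$, we also have

$$\mu_m\{x:|X-x|\le e^{-s}\}\le c\,e^{-sd}F_s, \tag{11}$$

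because the integrand in (9) is at least $e^{sd}/c$ on this ball. We now split $U$ according to the distance $|X-x|$.

*Distances at most $\sigma$.* Let $w$ be the $\mu_m$-mass of this ball. The density of $\mu_m$ is at most $1/p_m$. Splitting the ball once more at any radius $\delta>0$ bounds its contribution by $c\delta^r/p_m+w\delta^{-d}$. With $\delta=(wp_m)^{1/M}$ and (11), this is at most

$$c\,w^{1-\alpha}p_m^{-\alpha}\le c\,(\sigma^r/p_m)^\alpha F_u^{1-\alpha}.$$

*Larger distances.* For $1\le j\le\lceil u\rceil$, the shell $e^{j-1}\sigma<|X-x|\le e^j\sigma$ contributes at most $cF_{u-j}$, by (11). All remaining distances exceed $1$, so together they contribute at most $1$.

Set $T=F_u\max\{1,(L\sigma^r/F_u)^\alpha\}$. The preceding estimates give

$$\frac UT\le c\Big[(Lp_m)^{-\alpha}+\sum_{j=1}^{\lceil u\rceil}\frac{F_{u-j}}{F_u}\Big]+\frac1{F_u}. \tag{12}$$

Since $\mathrm E[1/p_m]\le L$, we have $\mathrm E(Lp_m)^{-\alpha}\le1$. By b), the bracket has mean at most $c(1+u)$. Jensen's inequality, subadditivity of $\ln(1+\cdot)$, and b) then give $\mathrm E\ln(1+U/T)\le c+\ln(1+u)$. Combining this with (10),

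$$\mathrm E\big(\ln(F_v/T)\big)_+\le\mathrm E\ln(1+F_v/U)+\mathrm E\ln(1+U/T)\le c+\ln(1+u).$$

Finally, $\ln T=z_u+\alpha(b-ru-z_u)_+$, which proves c). □

### C. Summing Over Depths

Different sensors, and different parts of one quantizer, may serve different depths. For this reason we sum the increments of $z_u$ for each realization before taking expectations.

**Proposition 2:** Let $0<a\le1/2$ and $b\ge3$. If

$$\frac{\max\{t+r(1-\ln a),\ (\ln b)^3\}}{b}\le y\le\alpha, \tag{13}$$

then

$$\Lambda\ge\frac{\kappa_a\Psi(y)}{1+c/\ln b}. \tag{14}$$

*Proof:* Put $v=b(1-y)/r$. By (13), $u_1\le v\le u_{\max}$. Choose $K$ with $u_{K-1}<v\le u_K$, that is, $\alpha^K\le y<\alpha^{K-1}$. Then

$$K\le c\ln b,\qquad b_K\ge\alpha(\ln b)^3. \tag{15}$$

Fix $\lambda>\Lambda$ and take the quantizer of Lemma 3. Let $v_k=u_k$ for $k<K$ and $v_K=v$, and write $z(k)=z_{v_k}$. Collect all error terms in

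$$\xi=(-z(0))_++\sum_{k=1}^K\big(z(k-1)-z(k)\big)_++\sum_{k=1}^K\Big(z(k)-z(k-1)-\alpha\big(b_{k-1}-z(k-1)\big)_+\Big)_+ .$$

Parts b) and c) of Lemma 4 give $\mathrm E\xi\le cK\ln b$.

Define $\Delta_k=(z(k)-z(k-1))_+$ and $S_k=\sum_{j=1}^k\Delta_j/b_j$, with $S_0=0$. Since the $b_j$ decrease,

$$z(k-1)\ge\sum_{j<k}\Delta_j-\xi\ge b_{k-1}S_{k-1}-\xi .$$

Using $\alpha b_{k-1}=b_k$, we obtain

$$\Delta_k\le\alpha\big(b_{k-1}-z(k-1)\big)_++\xi\le b_k(1-S_{k-1})_++2\xi .$$

Therefore $S_k\le\max\{S_{k-1},1\}+2\xi/b_k$. As $\sum_{k\le K}1/b_k\le c/b_K$, induction yields

$$S_K\le1+c\,\xi/b_K. \tag{16}$$

On the other hand, Lemma 4a), (8), and $\kappa_a/\lambda\le1$ give

$$\mathrm E\Delta_k\ge(\kappa_a/\lambda)\,d\,(v_k-v_{k-1})-c.$$

By (5), $\sum_kd(v_k-v_{k-1})/b_k=\Psi(y)$. Hence

$$\mathrm ES_K\ge\kappa_a\Psi(y)/\lambda-c/b_K. \tag{17}$$

Together, (15)–(17) give $\kappa_a\Psi(y)/\lambda\le1+c/\ln b$. Let $\lambda$ decrease to $\Lambda$. □

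### D. Messages Below the Threshold

Proposition 2 implies that the penalty diverges with $\rho$ when $L\le\rho^r$. For substantially shorter messages the divergence is polynomial.

**Proposition 3:** Let $\gamma=\min\{2,r/2\}$. For all $\rho$ larger than a constant depending on $M$, and all $L\ge2$,

$$\Lambda\ge\frac{(\rho L^{-1/r})^\gamma}{c\,(\ln\rho)^M}. \tag{18}$$

*Proof:* See Appendix E.

## V. The Bandwidth–Variance Tradeoff

### A. Exact Asymptotic Penalty

The bounds of Propositions 1 and 2 agree at and above the threshold.

**Proposition 4:** Fix $1\le r<M$, and consider the model (1)–(2) with preset quantizers. As $\rho\to\infty$, uniformly over $L\ge\rho^r$ and finite $R\ge1$,

$$\Lambda=(1+o(1))\;\Psi\!\left(\frac{1+\ln(L/\rho^r)}{\ln L}\right). \tag{19}$$

*Proof:* Take any sequence of problems with $\rho\to\infty$ and $t\ge0$, and put $y_*=(1+t)/b$. Note that $b\to\infty$. We may pass to subsequences freely.

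For the upper bound, fix $\epsilon$. If $t\to\infty$, the argument of $\Psi$ in (7) is $(1+o(1))y_*$, and the indicator eventually vanishes. If $t$ is bounded, then by (4) the right side of (7) is $\Psi(y_*)+O(1)$, while $\Psi(y_*)\to\infty$. In both cases $\limsup\Lambda/\Psi(y_*)\le1/(1-\epsilon)$. Let $\epsilon\to0$.

For the lower bound, fix $a$ and let $y$ equal the left side of (13). If $t\ge(\ln b)^3$, then $y/y_*\to1$. Otherwise, $y$ and $y_*$ eventually lie in $[1/b,\,2(\ln b)^3/b]$. In both cases (4) gives $\Psi(y)/\Psi(y_*)\to1$. Use (14) if $y\le\alpha$, and use $\Lambda\ge1=\Psi(y)$ if $y>\alpha$. It follows that $\liminf\Lambda/\Psi(y_*)\ge\kappa_a$, and $\kappa_a\to1$ as $a\to0$. □

For $\lambda=k+f$, with $k\ge1$ an integer and $0\le f<1$, define

$$\beta(\lambda)=\frac{M}{1+\alpha+\cdots+\alpha^{k-1}+f\alpha^k}. \tag{20}$$

This function decreases continuously and strictly from $M$ towards $r$. It satisfies $1-r/\beta(\lambda)=(1-f)\alpha^k+f\alpha^{k+1}$, and hence $\Psi(1-r/\beta(\lambda))=\lambda$.

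**Corollary 1:** Fix $1\le r<M$ and let $\rho\to\infty$.

a) If $\ln L/\ln\rho\to\beta>r$, then $\Lambda\to\Psi(1-r/\beta)$. For fixed $\lambda>1$, the least number of bits per sensor giving $\Lambda\le\lambda$ is $(\beta(\lambda)+o(1))\log_2\rho$.

b) If $L=\lceil\rho^r\rceil$, then $\Lambda=(1+o(1))\log_{1/\alpha}\ln\rho$.

c) If $\ln L/\ln\rho\to\beta<r$, then $\Lambda\ge\rho^{\gamma(1-\beta/r)-o(1)}$.

*Proof:* Part a) follows from (19), (20), and the fact that $\Lambda_N$ is nonincreasing in $L$. Part b) follows from (19) and (4). Part c) follows from (18). □

The table lists the required bits per sensor, in units of $\log_2\rho$.

| $M,\ r$ | $\lambda\downarrow1$ | $\lambda=\pi/2$ | $\lambda=2$ | $\lambda=3$ | $\lambda\to\infty$ |
|---|---|---|---|---|---|
| $2,\ 1$ | 2 | 1.556 | 4/3 | 8/7 | 1 |
| $3,\ 1$ | 3 | 2.173 | 9/5 | 27/19 | 1 |
| $3,\ 2$ | 3 | 2.520 | 9/4 | 27/13 | 2 |

In particular, for an unstructured covariance, retaining the factor $\pi/2$ of [1] takes asymptotically $\frac{M^2}{M-1+\pi/2}\log_2\rho$ bits.

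**Remark 1:** This growth is caused by the unknown covariance. If $C$ is known, the sensors can whiten their observations and apply Lemma 2 with $E=\{0\}$. A number of bits depending only on $\epsilon$ and $M$ then gives penalty at most $1/(1-\epsilon)$, for every $\rho$ and $R$.

### B. Practical Considerations

Designs are compared in [1] by their variance per transmitted bit, which here corresponds to $\Lambda\log_2L$. In some models, many one-bit sensors are optimal under a total bit budget [19]. In ours, long messages are.

**Corollary 2:** For fixed $1\le r<M$, as $\rho\to\infty$,
$$\min_L\Lambda\log_2L=(M+o(1))\log_2\rho.$$
Every asymptotically optimal choice of $L$ has $\ln L/\ln\rho\to M$.

*Proof:* Pass to a subsequence on which $\ln L/\ln\rho\to\beta\in[0,\infty]$, and consider $\Lambda\ln L/\ln\rho$. It diverges if $\beta<r$, by Corollary 1c). It also diverges if $\beta=r$, by Corollary 1a) and monotonicity in $L$. For $\beta\ge M$, it tends to $\beta$. For $r<\beta<M$, it tends to $\lambda\beta(\lambda)$ for some $\lambda>1$. This exceeds $M$, because the denominator in (20) is less than $\lambda$. □

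These results are asymptotic, and the number of sensors needed to approach the upper bound depends on $\rho$, $L$, and $R$. The regions we construct are unions of many cubes, so the concavity of the log-likelihood proved in [1] for half-spaces is not guaranteed. Appendix A uses a one-step estimator in place of likelihood maximization.

## VI. Conclusion

We determined the equivalent noise increase of the best preset quantizers in Gaussian noise of unknown color, for fixed dimension, many sensors, and a wide range of noise levels. A bounded penalty requires each sensor to send about $\log_2\rho$ bits for every possible interference direction. Beyond that threshold, (19) gives the exact first-order tradeoff, and randomly labeled grids attain it. Below the threshold we proved only a lower bound, and we make no claim that (18) is tight.

## Appendix

### A. Proof of Lemma 1

Discard labels whose regions have zero Lebesgue measure. The remaining label probabilities are smooth and positive in $\eta$. Thus $J_Q$ is continuous on $\mathcal P$, and $0\preceq J_Q\preceq J_x$, where $J_x$ is bounded and uniformly positive definite.

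Fix $\epsilon\in(0,1)$. By the uniform law of large numbers, some finite list of realizations of $Q$ has average FIM at least $(1-\epsilon)\lambda^{-1}J_x$ on $\mathcal P$.

Append the binary quantizers $\mathbf 1\{g^Tx>0\}$ and $\mathbf 1\{g^Tx>1\}$, where $g$ runs over the coordinate vectors and their pairwise sums. As in [1, Prop. 1], the two probabilities for each $g$ determine $g^T\theta$ and $g^TCg$ smoothly. Together they determine $\eta$ smoothly. Repeat the original list often enough that the appended quantizers form a fraction at most $\epsilon$ of the whole. The resulting list, of length $S$, has average FIM

$$\bar J\succeq(1-\epsilon)^2\lambda^{-1}J_x\quad\text{on }\mathcal P.$$

Assign $\lfloor N/S\rfloor$ sensors to each entry. Let $q(\eta)$ stack all label probabilities, and let $\hat q$ stack the corresponding empirical frequencies. Smooth invertibility and compactness give $|\eta-\eta'|=O(|q(\eta)-q(\eta')|)$ on $\mathcal P$. A measurable minimizer $\tilde\eta$ of $|\hat q-q(\cdot)|$ over $\mathcal P$ therefore satisfies $|\tilde\eta-\eta|=O(|\hat q-q(\eta)|)$.

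Let $D$ be the Jacobian of $q$, and put $A=(S\bar J)^{-1}D^T\operatorname{diag}(q)^{-1}$. Then $A$ is smooth and $AD=I$. Define

$$\hat\eta=\tilde\eta+A(\tilde\eta)\big(\hat q-q(\tilde\eta)\big).$$

Taylor expansion on the convex hull of $\mathcal P$ gives, uniformly in $\eta$,

$$\hat\eta-\eta=A(\eta)\big(\hat q-q(\eta)\big)+O\big(|\hat q-q(\eta)|^2\big).$$

The first term has mean zero and, by the multinomial covariance formula, covariance $(S\lfloor N/S\rfloor\bar J)^{-1}$. Also, $\mathrm E|\hat q-q|^4=O(N^{-2})$. The mean-square error matrix of $\hat\eta$ is thus $\bar J^{-1}/N+O(N^{-3/2})$, uniformly on $\mathcal P$. The $\theta$-block of $J_x^{-1}$ is $C$, so $\Lambda\le\lambda/(1-\epsilon)^2$. Let $\epsilon\to0$. □

### B. Proof of Lemma 2

Let $n$ be a large integer, and let $c_n\ge1$ be a sufficiently large constant depending only on $n$ and $M$. For $j=1,2$, partition $\mathbf R^M$ into cubes of side $\delta_j=e^{-v_j}/n$. Give the cubes of grid $j$ independent uniform labels in $\{1,\ldots,L_j\}$, where

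$$L_1=\big\lceil nc_ne^{rv_1+d(v_1-s_1)}\big\rceil,\qquad L_2=\big\lceil nc_ne^{r(v_2-v_1)+d(v_2-s_2)}\big\rceil .$$

The message consists of the labels of the two cubes containing $x$. It takes at most $(2nc_n)^2e^{\operatorname{cost}(E)}$ values.

Fix $\eta$ with depth $u\in E$, and put $\zeta=C^{-1/2}(x-\theta)$. We first show that $\zeta$ can be approximately recovered from the message and $\eta$. This decoder is used only to bound the FIM at $\eta$.

Let $B$ be the box centered at $\theta$ and aligned with the eigenvectors of $C$, with $d$ sides of length $2ne^{-u}$ in the eigenspace of the smallest eigenvalue and $r$ sides of length $2n$. Then $\Pr\{x\notin B\}\le\Pr\{|\zeta|>n\}$.

By comparing volumes, a box with sides $l_i$ meets at most $\prod_i(l_i/\delta+2\sqrt M)$ grid cubes of side $\delta$. Since $u\ge s_1$, the box $B$ meets at most $L_1/n$ cubes of the first grid. If $x\in B$, the first label therefore identifies the cube of $x$ among these, except with probability at most $1/n$.

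If $u\in[s_2,v_2]$, we continue. The intersection of that cube with $B$ lies in a box with $r$ sides $\sqrt M\delta_1$ and $d$ sides $2ne^{-u}$. It meets at most $L_2/n$ cubes of the second grid. The second label identifies the correct one, except with a further probability of at most $1/n$.

In either case, we locate $x$ in a cube of diameter at most $\sqrt Me^{-u}/n$. This gives an estimate $\hat\zeta$ with

$$\Pr\{|\hat\zeta-\zeta|>\sqrt M/n\}\le\Pr\{|\zeta|>n\}+2/n. \tag{21}$$

In any direction of the parameter space, the unquantized score is a polynomial $g(\zeta)$ of degree at most two. Normalize the direction so that $\mathrm Eg^2=1$. Such polynomials form a compact set that depends only on $M$. The score of the message is $\mathrm E[g\mid Q,Q(x)]$. Its expected information in this direction is therefore at least $1-\mathrm E(g-\hat g)^2$, for any predictor $\hat g$ based on $(Q,Q(x))$.

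Take $\hat g$ to be $g(\hat\zeta)$ clipped to $[-T,T]$. First choose $T$ so that clipping $g(\zeta)$ has mean-square error at most $\epsilon/4$ for every $g$ in the compact set. By (21) and equicontinuity on bounded sets, we can then choose $n=n(\epsilon,M)$ so that the clipped values at $\zeta$ and $\hat\zeta$ have mean-square difference at most $\epsilon/4$. Hence $\mathrm E(g-\hat g)^2\le\epsilon$, and the lemma holds with $h=2\ln(2nc_n)$. □

### C. Proof of Lemma 3

We use two standard facts.

- *The van Trees inequality* [12]. In a smooth model with parameter $\tau\in\mathbf R^d$, FIM $J(\tau)$, and a smooth compactly supported prior $\pi$, every estimator has Bayes squared error at least $d^2/\big(\int\pi\operatorname{tr}J+\int|\nabla\pi|^2/\pi\big)$.
- *De Bruijn's identity* [13]. If $Y$ has finite second moment and $Y+\sigma Z$ has density $f$, then the derivative of its differential entropy with respect to $\sigma^2$ is $\frac12\int|\nabla f|^2/f$.

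Let $\Lambda<\lambda'<\lambda$. For arbitrarily large $N$, some scheme satisfies (3) with $\lambda'$. Put $Q(x)=Q_n(ax)$, where $n$ is a uniformly random sensor index.

Fix $u\in[0,u_{\max}]$, and write $\sigma=e^{-u}$ and $\tilde\sigma^2=\sigma^2/(1+\sigma^2)$. Given $P$ and $Y_u=y$, the vector $aX$ is Gaussian with

$$\theta=aP^T\tau,\qquad C=a^2\tilde\sigma^2I+a^2(1-\tilde\sigma^2)(I-P^TP),\qquad \tau=\frac{y}{1+\sigma^2}.$$

Since $a\tilde\sigma\ge a\sigma/\sqrt2\ge1/\rho$, this pair lies in $\mathcal P$ whenever $|\tau|\le1/a$. For such $\tau$, (3) shows that $P\hat\theta/a$ estimates $\tau$ with mean-square error at most $\lambda'd\tilde\sigma^2/N$.

Fix $P$. Let $j(\tau)$ be the trace of the FIM for $\tau$ in one message, averaged over $Q$. The whole network has trace $Nj(\tau)$.

The variable $Y_u/(1+\sigma^2)$ has a centered isotropic Gaussian density $g$, with variance in $[1/2,1]$. Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le2$, equal to $1$ on $|\tau|\le1/a-1$ and supported in $|\tau|<1/a$. The prior $\pi=\chi^2g/\int\chi^2g$ satisfies $\pi\le g/\kappa_a$ and $\int|\nabla\pi|^2/\pi\le c$. The van Trees inequality gives

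$$\tilde\sigma^2\int\pi j\ \ge\ d/\lambda'-c/N\ \ge\ d/\lambda \tag{22}$$

for large $N$, simultaneously for all $u$ and $P$. Quantization cannot increase information, so $j\le d/\tilde\sigma^2$. Hence $\lambda\ge1$, and so $\Lambda\ge1$. From (22) we also obtain $\tilde\sigma^2\int gj\ge\kappa_ad/\lambda$.

Now fix $(Q,P)$, and apply de Bruijn's identity to $Y_u$ with and without conditioning on $m$. The two scores differ by $\nabla_y\ln\Pr\{m\mid y\}$, which has conditional mean zero given $y$. For this $(Q,P)$, the derivative of the mutual information with respect to $u$ is therefore $\sigma^2\mathrm E|\nabla_y\ln\Pr\{m\mid Y_u\}|^2$. Its average over $(Q,P)$ is

$$\frac{\sigma^2}{(1+\sigma^2)^2}\,\mathrm E\!\int gj\ \ge\ \frac{\kappa_ad}{\lambda(1+\sigma^2)} .$$

Integrating in $u$ and applying Tonelli's theorem proves (8). □

### D. Proofs of Lemma 4a) and 4b)

The inequality $|y+y'|^2\le4|y|^2+\frac43|y'|^2$ gives

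$$\phi_\sigma(y)\le2^de^{|y'|^2/(6\sigma^2)}\phi_{2\sigma}(y+y'). \tag{23}$$

We claim that, for probability measures $\nu,\nu'$ on $\mathbf R^d$ and $\sigma'\ge\sigma$,

$$\int\frac{\nu'*\phi_{\sigma'}}{\nu*\phi_\sigma}\,\mathrm d\nu\le c. \tag{24}$$

To see this, partition $\mathbf R^d$ into cubes $B$ of side $\sigma$. On $B$, the denominator is at least $\nu(B)/(c\sigma^d)$. By (23), the numerator is at most $c\inf_B(\nu'*\phi_{2\sigma'})$. The cube thus contributes at most $c\int_B\nu'*\phi_{2\sigma'}$, and summing over cubes proves (24).

Condition on $(Q,P,m)$. Let $\nu$ be the conditional law of $Y=PX$, and put $f_\sigma=\nu*\phi_\sigma$. With $\sigma=e^{-u}\le1$, we have $F_u=f_\sigma(Y)$.

Taking $\nu'=\nu$ in (24) gives $\mathrm E[F_s/F_u]\le c$. Taking $\nu'$ to be the point mass at zero and $\sigma'=1$ gives $\mathrm E[\phi_1(Y)/F_u]\le c$. Since $\phi_1\le1$ and $Y$ is unconditionally standard Gaussian,

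$$\mathrm E\ln(1+1/F_u)\le\mathrm E\ln\big(1+\phi_1(Y)/F_u\big)-\mathrm E\ln\phi_1(Y)\le c.$$

This proves b).

For a), note that $\mathcal I(u)=\frac d2\ln\big(2\pi e(1+\sigma^2)\big)+\mathrm E\ln f_\sigma(Y_u)$, and that the first term is bounded. Applying (23) with $y'=\pm\sigma Z$ gives

$$\mathrm E\ln f_\sigma(Y)\le c+\mathrm E\ln f_{2\sigma}(Y_u)\le c+\mathrm E\ln f_\sigma(Y_u),$$

$$\mathrm E\ln f_\sigma(Y_u)\le c+\mathrm E\ln f_{2\sigma}(Y)\le c+\mathrm E\ln f_\sigma(Y).$$

The last step in the first line is nonnegativity of relative entropy. The last step in the second line follows from (24) and Jensen's inequality. □

### E. Proof of Proposition 3

Fix $\lambda>\Lambda$ and apply Lemma 3 with $a=1/2$. Put $u=u_{\max}-1$, which is at least $1$ for large $\rho$. Let $\sigma=e^{-u}=2e^2/\rho$ and $\delta=L^{-1/r}$. If $\sigma>\delta$, then (18) follows from $\Lambda\ge1$. We therefore assume $\sigma\le\delta$, so that $\ln L\le ru$.

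Given $(Q,P)$, let $g_m$ be the standard Gaussian density restricted to the region of label $m$, and let $\nu_m$ be the image of this measure under $P$. Put $\psi=\phi_\sigma-\phi_{\sigma/e}$. The $L^1$ distance between the laws of $(m,Y_u)$ and $(m,Y_{u+1})$ is $V=\sum_m\|\nu_m*\psi\|_1$.

Bound the conditional entropy of $m$ given $Y_u$ by the expected logarithmic loss of the predictor $(1-\sigma^2)\Pr\{m\mid Y_{u+1}=y\}+\sigma^2/L$. This loss lies in $[0,\ln(L/\sigma^2)]$. Together with (8), this gives

$$\frac1{c\lambda}\le\mathcal I(u+1)-\mathcal I(u)\le2\sigma^2+c\,u\,\mathrm EV. \tag{25}$$

Choose a real Schwartz function $k$ on $\mathbf R^d$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on the unit ball. Let $k_\delta=\delta^{-d}k(\cdot/\delta)$, and write $\nu_m*\psi=\nu_m*\psi*k_\delta+H_m$. By the heat equation,

$$\sum_m\|\nu_m*\psi*k_\delta\|_1\le\|\psi*k_\delta\|_1\le\tfrac12\sigma^2\|\nabla^2k_\delta\|_1\le c(\sigma/\delta)^2,$$

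where $\nabla^2$ is the Laplacian.

For the remaining part, use $\hat\nu_m(\omega)=\hat g_m(P^T\omega)$ and $|\hat\psi(\omega)|\le\min\{1,\sigma^2|\omega|^2\}\le(\sigma|\omega|)^\gamma$. Plancherel's identity, polar coordinates, and $2\gamma\le r$ give

$$\mathrm E_P\|H_m\|_2^2\le c\int_{\omega\in\mathbf R^M,\ |\omega|\ge1/\delta}|\hat g_m(\omega)|^2\,\sigma^{2\gamma}|\omega|^{2\gamma-r}\,\mathrm d\omega\le c\,(\sigma/\delta)^{2\gamma}\,\frac{p_m}{L}.$$

Since $\sum_m\sqrt{p_m/L}\le1$, we get $\sum_m\mathrm E\|H_m\|_2\le c(\sigma/\delta)^\gamma$.

Outside a ball of radius $c\sqrt u$, the contribution to $V$ is at most $\sigma^2$, by the Gaussian tails of $Y_u$ and $Y_{u+1}$. Inside the ball, apply the Cauchy–Schwarz inequality to each $H_m$. This yields $\mathrm EV\le c\,u^{d/4}(\sigma/\delta)^\gamma$. Substituting in (25), using $1+d/4\le M$, and letting $\lambda$ decrease to $\Lambda$ proves (18). □

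## References

[1] A. Ribeiro and G. B. Giannakis, "Bandwidth-constrained distributed estimation for wireless sensor networks—Part II: Unknown probability density function," *IEEE Trans. Signal Process.*, vol. 54, no. 7, 2006.

[2] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[3] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[4] T. T. Cai and H. Wei, "Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms," arXiv:2001.08877.

[5] T. T. Cai and H. Wei, "Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation," *Ann. Statist.*, vol. 50, no. 4, pp. 1992–2020, 2022.

[6] R. Kumar and S. Vatedka, "One-bit distributed mean estimation with unknown variance," *Trans. Mach. Learn. Res.*, 2026.

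[7] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564.

[8] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358.

[9] P. Abdalla and J. Chen, "Robust mean estimation under quantization," arXiv:2601.07074.

[10] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[11] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints II: Communication constraints and shared randomness," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[13] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, 1959.

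[14] J. M. Marstrand, "Some fundamental geometrical properties of plane sets of fractional dimensions," *Proc. London Math. Soc.*, vol. 4, 1954.

[15] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[16] K. J. Falconer and J. D. Howroyd, "Packing dimensions of projections and dimension profiles," *Math. Proc. Cambridge Philos. Soc.*, vol. 121, 1997.

[17] L. I. Hedberg, "On certain convolution inequalities," *Proc. Amer. Math. Soc.*, vol. 36, 1972.

[18] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[19] A. Vempaty, H. He, B. Chen, and P. K. Varshney, "On quantizer design for distributed Bayesian estimation in sensor networks," arXiv:1407.7152.
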